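\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iA}{\boldsymbol{A}}
\newcommand{\Ac}{A^c}
\newcommand{\Ad}{A^\Delta}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Principal nondegeneracy under interval uncertainty\\
in fewer than $3^n$ steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of deciding whether all members of an $n\times n$ interval matrix have nonzero principal minors. This property guarantees that an uncertain linear complementarity problem always has finitely many solutions. Hlad\'{\i}k characterized it by $5^n$ determinantal inequalities, and the standard nonsingularity test, applied to every principal submatrix, takes $(3^n-1)/2$ linear programs. We characterize the property by at most $\frac12(2\sqrt2)^n$ $S$-matrix conditions. Up to polynomial factors, a refinement needs only $(1+\sqrt3)^n$ linear programs, and the problem can be decided in deterministic time $2.85^n$. No assumption is made on the midpoint or the radius. We also show that the best test by signs of principal minors uses $\Theta(3^n)$ of them, and that any test of our type needs at least $\frac12(\sqrt6)^n$ linear programs for even~$n$.
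\end{abstract}

\section{Introduction}

\paragraph{Linear complementarity problem.}
Given $A\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem (LCP) asks for a solution of
$$
w=Ax+q,\quad x,w\geq0,\quad x^Tw=0.
$$
The solution set is finite for every $q$ exactly when no principal minor of $A$ vanishes \cite{CPS}. Such a matrix is called \emph{principally nondegenerate}, or \emph{nondegenerate} for short. Recognizing these matrices is co-NP-hard \cite{Tse}.

\paragraph{Interval uncertainty.}
Inexact data are described by an interval matrix
$$
\iA:=\{A\in\R^{n\times n};\ |A-\Ac|\leq\Ad\}
$$
with midpoint $\Ac$ and radius $\Ad\geq0$. As in \cite{Hla}, a property shared by all members of $\iA$ is said to hold \emph{strongly}.

Hlad\'{\i}k \cite{Hla} gave finite characterizations of the strong versions of several matrix properties relevant to the LCP; the horizontal LCP is treated in \cite{HR}. The most expensive of the characterizations in \cite{Hla} is the one for nondegeneracy, which has $5^n$ instances. A cheaper one follows at once from known results. Strong nonsingularity of a $k\times k$ interval matrix can be checked by $2^{k-1}$ linear programs, one for each pair of opposite orthants (see \cite{Roh}). Summing over the principal submatrices gives $(3^n-1)/2$ linear programs. To our knowledge, no base smaller than $3$ was known in general. Test sets of about $2^{n-1}$ matrices are known for particular sign patterns of the principal minors: for $P$-matrices by Bia{\l}as and Garloff \cite{BG} and Rohn and Rex \cite{RR}, and for $N$-matrices and almost $P$-matrices by Choudhury and Kannan \cite{CK}.

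\paragraph{Problem statement.}
Our goal is to get below $3^n$ for an arbitrary interval matrix. We prove the following about strong nondegeneracy.
\begin{enumerate}[(1)]
\item
It is equivalent to nondegeneracy of $\Ac$ together with the $S$-matrix property of at most $\frac12(2\sqrt2)^n$ real matrices (Corollary~\ref{corS}).
\item
Up to polynomial factors, $(1+\sqrt3)^n<2.74^n$ linear programs suffice, and the property can be decided in total time $2.85^n$. This is our main result (Proposition~\ref{propMain}). For tests of the same type, the base $1+\sqrt3$ cannot be replaced by anything below $\sqrt6>2.44$ (Proposition~\ref{propLowLP}).
\item
It can be decided from the signs of $2(3^n-2^n)$ principal minors of members of $\iA$, and $(3^n-1)/2$ such signs are necessary (Propositions~\ref{propDet} and~\ref{propLowDet}). So no criterion of the kind given in \cite{Hla} can achieve (2).
\end{enumerate}
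The key step is a sharp bound on the number of ways to change signs of rows and columns of a matrix so that it has a strictly semimonotone principal pivot transform (Proposition~\ref{propCount}).

\paragraph{Notation.}
We write $[n]:=\{1,\dots,n\}$ and $\bar I:=[n]\setminus I$, and $\triangle$ is the symmetric difference. Submatrices and subvectors are denoted by $A_{I,J}$ and $x_I$. Further, $I_n$ is the identity matrix, $e_j$ is its $j$th column, $e$ is the all-ones vector, and $D_s$ is the diagonal matrix with diagonal~$s$. Inequalities and absolute values are taken entrywise, and $x\gneqq0$ means $x\geq0$, $x\neq0$. The symbol $O^*$ hides factors polynomial in $n$ and, for running times, in the length of the rational input.

\section{Particular matrix classes}

We first collect standard facts on principal pivoting; see \cite{CPS,Tsa}. A matrix $A$ is nondegenerate if and only if $x=0$ is the only vector with $x_i(Ax)_i=0$ for all~$i$. For a nondegenerate $A$ and $I\subseteq[n]$, the \emph{principal pivot transform} is
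\begin{align}\label{ppt}
A^{[I]}:=\begin{pmatrix}
A_{I,I}^{-1}&-A_{I,I}^{-1}A^{}_{I,\bar I}\\[2pt]
A^{}_{\bar I,I}A_{I,I}^{-1}&A^{}_{\bar I,\bar I}-A^{}_{\bar I,I}A_{I,I}^{-1}A^{}_{I,\bar I}
\end{pmatrix},
\end{align}
where rows and columns keep their original indices. Put $(\xi_i,\eta_i):=(w_i,x_i)$ for $i\in I$ and $(\xi_i,\eta_i):=(x_i,w_i)$ otherwise. Then $w=Ax$ is equivalent to $\eta=A^{[I]}\xi$. Consequently, $A^{[I]}$ is nondegenerate and $(A^{[I]})^{[I']}=A^{[I\triangle I']}$. For $y,z\in\{\pm1\}^n$ we have
\begin{align}\label{sign}
(D_yAD_z)^{[I]}=D_tA^{[I]}D_s,\quad\text{where }
(s_i,t_i):=\begin{cases}(y_i,z_i)&\text{if }i\in I,\\(z_i,y_i)&\text{if }i\notin I.\end{cases}
\end{align}
For disjoint $J,F\subseteq[n]$ we write $A(J,F):=(A^{[J]})_{F,F}$. This Schur complement is nondegenerate, too. If $J\subseteq I\subseteq J\cup F$, then
\begin{align}\label{sub}
\big((D_yAD_z)^{[I]}\big)_{F,F}=\big(D_{y_F}A(J,F)D_{z_F}\big)^{[I\cap F]}.
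\end{align}

A matrix $A$ is an \emph{$S$-matrix} if $Ax>0$ for some $x>0$. Since pivoting only exchanges variables, it preserves this property.

\subsection{Strictly semimonotone matrix}

A square matrix $B$ is \emph{strictly semimonotone} (an \emph{$E$-matrix}) if for each $\xi\gneqq0$ there is $i$ with $\xi_i(B\xi)_i>0$. The class includes positive matrices and the empty matrix, and it is closed under taking principal submatrices. An LCP with an $E$-matrix is solvable for every $q$; in particular, $E$-matrices are $S$-matrices \cite{Cot,CPS}.

The next lemma is elementary and probably folklore. Its second part uses the familiar fact that a minimal violator of semimonotonicity has a nonpositive inverse; cf.~\cite{TW}.

\begin{lemma}\label{lemE}
\begin{enumerate}[(1)]
\item
If a continuous path of nondegenerate matrices contains an $E$-matrix, then it consists of $E$-matrices.
\item
A nondegenerate $B$ is not an $E$-matrix if and only if there are $\xi\geq0$ and $j$ such that $\xi_j(B\xi)_j<0$ and $\xi_i(B\xi)_i=0$ for all $i\neq j$.
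\end{enumerate}
\end{lemma}

\begin{proof}
(1) By induction on the order, all proper principal submatrices along the path are $E$-matrices. Hence a matrix $B$ on the path is an $E$-matrix exactly when the continuous function
$$
\varphi(B):=\min\{\max\nolimits_i(B\xi)_i;\ \xi\geq0,\ e^T\xi=1\}
$$
is positive. Suppose that $\varphi(B)=0$, and let $\xi$ be a minimizer. Then $B\xi\leq0$, and the property of the proper submatrices gives $\xi>0$. For small $\varepsilon>0$, the vector $\xi':=\xi-\varepsilon B^{-1}e$ is positive and $B\xi'<0$. Thus $\varphi(B)<0$; a contradiction. So $\varphi$ does not change sign along the path.

(2) The ``if'' part is clear. Conversely, let $L$ be a minimal set such that $B_{L,L}$ is not an $E$-matrix. By minimality, the convex set $\{\xi;\ -B_{L,L}\xi\gneqq0\}$ contains a positive vector and avoids the boundary of the nonnegative orthant. Hence all its members are positive. Take $\xi_L:=-B_{L,L}^{-1}e_j$ for any $j\in L$, and $\xi_{\bar L}:=0$.
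\end{proof}

For a nondegenerate $A\in\R^{n\times n}$ and $y,z\in\{\pm1\}^n$, define
\begin{align*}
\cI(A;y,z)&:=\{I\subseteq[n];\ (D_yAD_z)^{[I]}\text{ is an $E$-matrix}\},\\
\Sigma_k(A)&:=\{(y,z);\ \cI(A;y,z)\text{ contains a set of size }k\},
\end{align*}
and let $\Sigma(A):=\bigcup_k\Sigma_k(A)$. By Lemma~\ref{lemE}(1), these sets are constant along paths of nondegenerate matrices. We now show that $\Sigma(A)$ contains only an exponentially small fraction of the $4^n$ pairs $(y,z)$.

\begin{proposition}\label{propCount}
For each nondegenerate $A\in\R^{n\times n}$ and each $\mu>0$,
$$
\Phi(A):=\sum_{y,z\in\{\pm1\}^n}\bigg(\sum_{I\in\cI(A;y,z)}\mu^{|I|}\bigg)^{1/2}
\leq\big(2\sqrt{1+\mu}\big)^n.
$$
\end{proposition}

\begin{proof}
We use induction on $n$. For $n=0$ both sides equal~$1$. For $n\geq1$, put $N:=[n-1]$, $A^0:=A(\emptyset,N)$ and $A^1:=A(\{n\},N)$. Fix $y',z'\in\{\pm1\}^{n-1}$ and denote
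$$
\cI_0:=\cI(A^0;y',z'),\quad \cI_1:=\cI(A^1;y',z'),\quad
\cI^{\alpha\beta}:=\cI\big(A;(y',\alpha),(z',\beta)\big),
$$
where $\alpha,\beta\in\{\pm1\}$. We prove three claims.

\emph{(a) Let $I\in\cI^{\alpha\beta}$. Then $I\cap N\in\cI_0$ if $n\notin I$, and $I\cap N\in\cI_1$ if $n\in I$.}
This follows from \eqref{sub} with $F=N$.

\emph{(b) A set $I$ lies in at most two of the families $\cI^{\alpha\beta}$. If it lies in two, then $I\cap N\in\cI_0\cap\cI_1$.}
An $E$-matrix has a positive diagonal, so by \eqref{sign} the set $I$ determines the product $\alpha\beta$. Suppose that $I$ lies in both $\cI^{\alpha\beta}$ and $\cI^{-\alpha,-\beta}$. Put $y:=(y',\alpha)$, $z:=(z',\beta)$ and $B:=(D_yAD_z)^{[I]}$. Then $B$ and $DBD$ are $E$-matrices, where $D:=D_{(1,\dots,1,-1)}$.

Given $\xi_N\gneqq0$, choose $\xi_n$ such that $(B\xi)_n=0$. Then $(B\xi)_N=B(\{n\},N)\xi_N$. One of the vectors $\xi$, $D\xi$ is nonnegative, so $\xi_i(B\xi)_i>0$ for some $i$, and necessarily $i\in N$. Thus
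$$
B(\{n\},N)=\big((D_yAD_z)^{[I\triangle\{n\}]}\big)_{N,N}
$$
is an $E$-matrix. By \eqref{sub}, the set $I\cap N$ also lies in the family not provided by~(a).

\emph{(c) At most two of the four families $\cI^{\alpha\beta}$ are nonempty.}
Let $X$ be the set of all $x\neq0$ that, with $w:=Ax$, satisfy
$$
z'_ix_i\geq0,\quad y'_iw_i\geq0,\quad x_iw_i=0\qquad\forall i\in N.
$$
By nondegeneracy, $x_nw_n\neq0$ on $X$. Define
$$
T:=\{(\sgn w_n,\sgn x_n);\ x\in X\}\subseteq\{\pm1\}^2.
$$
Notice that $T$ depends on $A,y',z'$ only.

Let $I\in\cI^{\alpha\beta}$, and define $y,z,B$ as in (b). The solutions of $\eta=B\xi$ arise from the pairs $(D_zx,D_yw)$ by exchanging the entries indexed by~$I$. The condition $x\in X$ reads $\xi\neq0$, $\xi_N,\eta_N\geq0$, $\xi_N^T\eta_N=0$. There is a member of $X$ with $\xi_n=1$, because the LCP with the $E$-matrix $B_{N,N}$ and $q:=B_{N,\{n\}}$ is solvable. Every member of $X$ with $\xi_n>0$ has $\eta_n>0$, because $B$ is an $E$-matrix.

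If $n\notin I$, then $(\xi_n,\eta_n)=(\beta x_n,\alpha w_n)$, so $(\alpha,\beta)\in T$ and $(-\alpha,\beta)\notin T$. If $n\in I$, then $(\xi_n,\eta_n)=(\alpha w_n,\beta x_n)$, so $(\alpha,\beta)\in T$ and $(\alpha,-\beta)\notin T$. In both cases, $(\alpha,\beta)$ is a vertex of the square $\{\pm1\}^2$ that belongs to $T$ and has a neighbour outside~$T$. There are at most two such vertices: this is trivial for $|T|\leq2$, there are two for $|T|=3$, and there is none for $|T|=4$. This proves (c).

Let $a$, $b$ and $c$ be the sums of $\mu^{|I|}$ over $\cI_0$, $\cI_1$ and $\cI_0\cap\cI_1$, respectively. Let $m^{\alpha\beta}$ be the sum over $\cI^{\alpha\beta}$. By (a) and (b), the four numbers $m^{\alpha\beta}$ add up to at most $(a+c)+\mu(b+c)$. By (c) and the Cauchy--Schwarz inequality,
$$
\Big(\sum_{\alpha,\beta}\sqrt{m^{\alpha\beta}}\Big)^2\leq2a+2\mu b+2(1+\mu)c.
$$
Since $\sqrt2+\sqrt{2\mu}\leq2\sqrt{1+\mu}$, there are constants $p_0\geq\sqrt2$ and $p_1\geq\sqrt{2\mu}$ such that $p_0+p_1=2\sqrt{1+\mu}$. Using $a,b\geq c$, we get
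\begin{align*}
(p_0\sqrt a+p_1\sqrt b)^2
&=2a+2\mu b+(p_0^2-2)a+(p_1^2-2\mu)b+2p_0p_1\sqrt{ab}\\
&\geq2a+2\mu b+\big((p_0+p_1)^2-2-2\mu\big)c\\
&=2a+2\mu b+2(1+\mu)c.
\end{align*}
Hence $\sum_{\alpha,\beta}\sqrt{m^{\alpha\beta}}\leq p_0\sqrt a+p_1\sqrt b$. Summation over $y',z'$ yields $\Phi(A)\leq p_0\Phi(A^0)+p_1\Phi(A^1)$, and the induction hypothesis completes the proof.
\end{proof}

The choices $\mu=1$ and $\mu=3$ give the following bounds. The first one is attained for every even $n$; see Example~\ref{exG}.

\begin{corollary}\label{corCount}
Let $A\in\R^{n\times n}$ be nondegenerate. Then
\begin{enumerate}[(1)]
\item $|\Sigma(A)|\leq(2\sqrt2)^n$;
\item if $n=4r$, then $|\Sigma_{3r}(A)|\leq(256/\sqrt{27})^r$.
\end{enumerate}
\end{corollary}

Next, we show that $\Sigma(A)$ records the ways in which nondegeneracy can be lost.

\begin{lemma}\label{lemWall}
Let $\cU\subseteq\R^{n\times n}$ be an open convex set containing a nondegenerate matrix $A^0$ and some degenerate matrix. Then there are $A^*\in\cU$, $y,z\in\{\pm1\}^n$, $I\in\cI(A^0;y,z)$ and $u\neq0$ such that $u$ and $v:=(A^*)^Tu$ satisfy
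$$
u_{\bar I}=0,\quad D_yu\geq0,\quad v_I=0,\quad D_zv\leq0.
$$
\end{lemma}

\begin{proof}
The minors of a matrix, principal or not, are irreducible and pairwise nonproportional polynomials in its entries. Therefore the algebraic set $Z$ on which at least two minors vanish has codimension at least two, and $\cU\setminus Z$ is path connected.

Some principal minor has a zero in $\cU$. It is a nonconstant polynomial that is affine in each variable. So it is harmonic, has no local extremum, and takes both signs on~$\cU$. Choose $A^1,A^2\in\cU$ with all minors nonzero such that the segment from $A^0$ to $A^1$ is nondegenerate and this principal minor has opposite signs at $A^1$ and~$A^2$. Join $A^1$ to $A^2$ by a path in $\cU\setminus Z$, and let $A^*$ be the first degenerate matrix on the path. Exactly one minor of $A^*$ vanishes, say $\det(A^*_{I,I})$.

Let $\sigma$ be the sign of $\det(A^0_{I,I})$. The adjugate of $A^*_{I,I}$ has rank one and no zero entry, so $\sigma\adj(A^*_{I,I})=g_Ih_I^T$ for vectors $g_I,h_I$ without zero entries. Extend them by
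$$
g_{\bar I}:=A^*_{\bar I,I}g_I,\qquad h_{\bar I}:=-(A^*_{I,\bar I})^Th_I.
$$
By Cramer's rule, the entries of $A^*_{\bar I,I}\adj(A^*_{I,I})$ and $\adj(A^*_{I,I})A^*_{I,\bar I}$ are, up to sign, nonprincipal minors of~$A^*$. Hence $g$ and $h$ have no zero entry. As $A$ approaches $A^*$ along the initial part of the path, \eqref{ppt} gives
$$
|\det(A_{I,I})|\,A^{[I]}\to gh^T.
$$
Define $y,z$ so that $s=\sgn h$ and $t=\sgn g$ in \eqref{sign}. Then $(D_yAD_z)^{[I]}$ is a positive matrix shortly before $A^*$ is reached. By Lemma~\ref{lemE}(1), $I\in\cI(A^0;y,z)$.

Put $u_I:=h_I$ and $u_{\bar I}:=0$. Then $v_I=0$, since $\adj(A^*_{I,I})A^*_{I,I}=0$, and $v_{\bar I}=-h_{\bar I}$. The two inequalities follow from $y_I=\sgn h_I$ and $z_{\bar I}=\sgn h_{\bar I}$.
\end{proof}

We also need to compute the sets $\Sigma_k(A)$. We do so one coordinate at a time, in the manner of Yates' method \cite{Yat}.

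\begin{lemma}\label{lemCompute}
For a rational nondegenerate $A$ of order $m$, all sets $\Sigma_k(A)$ can be listed in time $O^*(4^m)$.
\end{lemma}

\begin{proof}
Let $\tau^I$ be the sign vector of the diagonal of $A^{[I]}$. The matrix in \eqref{sign} can be an $E$-matrix only if $t=D_{\tau^I}s$. So there are $4^m$ candidates $(I,s)$. We identify a candidate with the tuple $(H_1,\dots,H_m)$ of closed half-planes in the $(x_i,w_i)$-planes, where $H_i$ is given by $s_iw_i\geq0$ for $i\in I$ and by $s_ix_i\geq0$ otherwise.

Call $(x,w)$ a \emph{$j$-ray} if $w=Ax$, $x\neq0$ and $x_iw_i=0$ for all $i\neq j$. Its \emph{type} is $\sgn(x_jw_j)\in\{\pm1\}$. In the variables of a suitable pivot transform, a $j$-ray is a positive multiple of a solution with $\xi=\pm e_j$. Thus, up to positive scaling, there are at most $2^{m+1}$ $j$-rays, and we can list them. By Lemma~\ref{lemE}(2), a candidate is to be rejected if and only if, for some $j$, there is a $j$-ray of type $-\tau^I_j$ with $(x_i,w_i)\in H_i$ for all~$i$.

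Fix $j$ and a type. Encode each $j$-ray of this type by a tuple whose $j$th component is the open quadrant containing $(x_j,w_j)$ and whose $i$th component, $i\neq j$, is the half-axis containing $(x_i,w_i)$. Where $(x_i,w_i)=(0,0)$, use both halves of the $x_i$-axis, in all combinations. This is harmless, because each of the four half-planes contains one of these halves. In total, at most $2^{m+1}2^{m-1}$ tuples are generated.

Now, for $i=1,\dots,m$ in turn, replace the $i$th component of every tuple by each of the half-planes that contain it, and remove duplicates. At any stage each component has four possible values, so at most $4^m$ tuples remain. At the end we have exactly the candidates that contain a $j$-ray of the given type. Repeating this for all $j$ and both types decides every candidate.
\end{proof}

\subsection{Principally nondegenerate matrix}

A \emph{test} is a tuple $(J,F,y,z)$, where $J,F\subseteq[n]$ are disjoint, $y\in\{\pm1\}^K$ for $K:=J\cup F$, and $z\in\{\pm1\}^F$. A real matrix $A$ \emph{fails} the test if there is a \emph{witness} $u\neq0$ such that $u$ and $v:=A^Tu$ satisfy
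\begin{align}\label{test}
u_{\bar K}=0,\quad D_yu_K\geq0,\quad v_J=0,\quad D_zv_F\leq0.
\end{align}
Since witnesses can be normalized, the matrices that fail a given test form a closed set. We say that $\iA$ \emph{passes} the test if none of its members fails it.

As $A$ runs through $\iA$, the entries of $A^Tu$ vary independently between the bounds $(\Ac)^Tu\pm(\Ad)^T|u|$. Substituting $p:=D_yu_K$, we see that $\iA$ passes the test if and only if the system
\begin{align}\label{lp}
\big|(\Ac_{K,J})^TD_yp\big|\leq(\Ad_{K,J})^Tp,\ \
D_z(\Ac_{K,F})^TD_yp\leq(\Ad_{K,F})^Tp,\ \
p\geq0,\ \ e^Tp=1
\end{align}
is infeasible. So each test costs one linear program.

A triple $(J,F,k)$ with $J\cap F=\emptyset$ \emph{covers} a set $I$ if $J\subseteq I\subseteq J\cup F$ and $|I\cap F|=k$. A \emph{cover} is a family $\cC$ of triples that together cover all subsets of~$[n]$. For a nondegenerate $\Ac$, let $\cL(\cC,\Ac)$ be the list of all tests $(J,F,y,z)$ such that, for some~$k$,
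$$
(J,F,k)\in\cC\quad\text{and}\quad (y_F,z)\in\Sigma_k\big(\Ac(J,F)\big).
$$
The signs $y_J$ are arbitrary. The list does not involve $\Ad$. By Lemma~\ref{lemE}(1), it depends on $\Ac$ only through its connected component in the set of nondegenerate matrices.

\begin{proposition}\label{propChar}
Let $\Ac$ be nondegenerate and let $\cC$ be a cover. Then $\iA$ is strongly nondegenerate if and only if it passes all tests in $\cL(\cC,\Ac)$.
\end{proposition}

\begin{proof}
``If.''
The matrices that fail some test of the list form a closed set disjoint from the compact convex set~$\iA$. Let $\cU$ be an open convex neighbourhood of $\iA$ that avoids this set. Suppose that $\iA$ contains a degenerate matrix. Apply Lemma~\ref{lemWall} with $A^0:=\Ac$ to get $A^*,y,z,I,u$, and let $(J,F,k)\in\cC$ cover~$I$. By \eqref{sub},
$$
I\cap F\in\cI\big(\Ac(J,F);y_F,z_F\big),
$$
so the test $(J,F,y_{J\cup F},z_F)$ is in the list. Since $J\subseteq I\subseteq J\cup F$, the matrix $A^*\in\cU$ fails this test with witness $u$; a contradiction.

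``Only if.''
Suppose that $A\in\iA$ fails a test $(J,F,y,z)$ of the list with witness~$u$. From $v_J=0$ we get $u_J^T=-u_F^TA^{}_{F,J}A_{J,J}^{-1}$. Hence $u_F\neq0$ and $v_F=A(J,F)^Tu_F$. For $M:=D_{y_F}A(J,F)D_z$ and $p:=D_{y_F}u_F$ we thus have $p\gneqq0$ and $M^Tp\leq0$, so $M$ is not an $S$-matrix. On the other hand, the segment from $\Ac$ to $A$ is nondegenerate. By Lemma~\ref{lemE}(1), some pivot transform of $M$ is an $E$-matrix, and therefore $M$ is an $S$-matrix; a contradiction.
\end{proof}

The cover by the triples $(I,\emptyset,0)$ gives the orthant test mentioned in the introduction. The opposite extreme has a particularly simple form.

\begin{corollary}\label{corS}
$\iA$ is strongly nondegenerate if and only if $\Ac$ is nondegenerate and $D_y\Ac D_z-\Ad$ is an $S$-matrix for each $(y,z)\in\Sigma(\Ac)$. There are at most $\frac12(2\sqrt2)^n$ such matrices.
\end{corollary}

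\begin{proof}
Use the cover by the triples $(\emptyset,[n],k)$, $k=0,\dots,n$. By Ville's theorem of the alternative, \eqref{lp} is then infeasible exactly when $D_y\Ac D_z-\Ad$ is an $S$-matrix. The set $\Sigma(\Ac)$ is closed under $(y,z)\mapsto(-y,-z)$, and both pairs give the same matrix. Now apply Corollary~\ref{corCount}(1).
\end{proof}

If $\Ac$ is a $P$-matrix, then $\Sigma(\Ac)$ consists of the pairs $(z,z)$, and we arrive at a variant of the criterion of \cite{BG,RR}.

Corollary~\ref{corS} does not yet give a fast algorithm, because Lemma~\ref{lemCompute} spends time $O^*(4^n)$ on finding $\Sigma(\Ac)$. Intermediate covers reduce both this cost and the number of tests. We build them by the greedy method of Stein \cite{Ste} and Lov\'asz \cite{Lov}. Denote $\gamma:=\sqrt{27}/8<0.65$, and notice that $2\gamma^{1/3}=\sqrt3$.

\begin{lemma}\label{lemCover}
Fix a rational $\theta\in(0,\frac13]$. In time $O^*((2\sqrt2)^n)$ one can construct a cover $\cC$ whose triples satisfy $k=\frac34|F|$ and for which
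\begin{align}
\label{sumA}
\sum_{(J,F,k)\in\cC}2^{|J|}\big(256/\sqrt{27}\big)^{|F|/4}&=O^*\big((1+2\gamma^\theta)^n\big),\\
\label{sumB}
\sum_{(J,F,k)\in\cC}4^{|F|}&=O^*\big((1+27^\theta)^n\big).
\end{align}
\end{lemma}

\begin{proof}
We first work on a ground set of size $m$. For $\ell=0,\dots,m$, put $r:=\min\{\lfloor\theta\ell\rfloor,m-\ell\}$. We cover the sets of size $\ell$ by triples $(J,F,3r)$ with $|J|=\ell-3r$ and $|F|=4r$. By symmetry, a uniformly random triple of this form covers a given set of size $\ell$ with probability $\pi:=\binom{4r}{r}/\binom{m}{\ell}$. So there is always a triple that covers at least a $\pi$-fraction of the sets not yet covered, and the greedy method stops after at most $(m+1)/\pi$ steps.

The largest term in the binomial expansion of $(\frac14+\frac34)^{4r}$ shows that $\binom{4r}{r}\geq(256/27)^r/(4r+1)$. Hence we select $O^*\big(\binom m\ell(27/256)^r\big)$ triples. Their contributions to the two sums are
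$$
O^*\Big(\tbinom m\ell2^\ell\gamma^r\Big)\quad\text{and}\quad O^*\Big(\tbinom m\ell27^r\Big).
$$
We have $\gamma^r\leq\gamma^{\theta\ell-1}+\gamma^{m-\ell}$ and $27^r\leq27^{\theta\ell}$. Sum over $\ell$ and use $2+\gamma<1+\sqrt3\leq1+2\gamma^\theta$. This gives \eqref{sumA} and \eqref{sumB} with $m$ in place of~$n$. There are at most $2^m$ greedy steps in total. Each inspects at most $4^m$ choices of $J,F,I$ with $J\subseteq I\subseteq J\cup F$, so the time is $O^*(8^m)$.

Finally, split $[n]$ into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and construct a cover on each part. Let $\cC$ consist of the at most $2^n$ triples $(J_1\cup J_2,F_1\cup F_2,k_1+k_2)$ formed from one triple of each. Then $\cC$ is a cover, and each of the two sums is the product of the corresponding sums for the parts.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{propMain}
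\begin{enumerate}[(1)]
\item
For each connected component $\cN$ of the set of nondegenerate $n\times n$ matrices there is a list of $O^*\big((1+\sqrt3)^n\big)$ tests with the following property: an interval matrix with midpoint in $\cN$ is strongly nondegenerate if and only if it passes all of them.
\item
Strong nondegeneracy of an arbitrary rational $n\times n$ interval matrix can be decided deterministically in time $O^*(2.85^n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use Proposition~\ref{propChar} with the cover from Lemma~\ref{lemCover}. By Corollary~\ref{corCount}(2), the length of $\cL(\cC,\Ac)$ is at most the sum in \eqref{sumA}. The choice $\theta:=\frac13$ gives (1).

For (2), choose $\theta:=0.186$, so that $2\gamma^\theta<1.85$ and $27^\theta<1.85$. Check the $2^n-1$ principal minors of $\Ac$, and stop if one vanishes. Construct $\cC$, which is fast enough since $2\sqrt2<2.85$. For each triple of $\cC$, apply Lemma~\ref{lemCompute} to $\Ac(J,F)$; the total time is bounded by \eqref{sumB}. Finally, decide feasibility of the systems \eqref{lp}. Their number is bounded by \eqref{sumA}, and each takes polynomial time.
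\end{proof}

For strong nonsingularity and for the strong $P$-matrix property, $2^{n-1}$ linear programs are enough. In Proposition~\ref{propMain}(1), the base $2$ is out of reach.

\begin{proposition}\label{propLowLP}
Let $n$ be even, let $A^0$ be block diagonal with $n/2$ blocks $G:=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$, and let $\cN$ be the component of~$A^0$. Every list of tests with the property in Proposition~\ref{propMain}(1) has at least $\frac12(\sqrt6)^n$ members.
\end{proposition}

\begin{proof}
Taking zero radius, we see that no matrix in $\cN$ fails a test of the list.

Let $U$ be the set of the $6^{n/2}$ vectors each block of which is one of $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$. Fix $u\in U$ with support $I$, and put $g_I:=A^0_{I,I}u_I$ and $g_{\bar I}:=0$. For any $h\in\R^n$ and $L\subseteq[n]$,
\begin{align}\label{rankone}
\det\big((A^0-hg^T)_{L,L}\big)=\det(A^0_{L,L})\big(1-f_L(h)\big),\quad
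f_L(h):=g_L^T(A^0_{L,L})^{-1}h_L.
\end{align}
The functions $f_L$ are linear, so $A^0-hg^T\in\cN$ whenever $f_L(h)<1$ for all~$L$. Notice that $f_I(h)=u^Th$.

The value $f_L(u)$ is a sum over the blocks. According to whether $L$ meets a block in no index, the first, the second, or both, a block $\pm(1,0)$ contributes $0,1,0,-\frac13$ and a block $\pm(1,-1)$ contributes $0,-1,-1,2$. The case $\pm(0,1)$ is symmetric. Hence $f_L(u)<f_I(u)=|I|$ for all $L\neq I$.

Thus $A^*:=A^0-\frac1{|I|}ug^T$ is degenerate and lies in the closure of $\cN$. It belongs to interval matrices with midpoint in $\cN$ and arbitrarily small radius, none of which passes the whole list. By closedness, $A^*$ itself fails a test of the list, say with witness~$u'$.

We claim that $u'$ is a multiple of $u$. Otherwise there is $d$ with $d^Tu'=0$ and $d^Tu=1$. Then $A^*+\varepsilon dg^T$ fails the same test with the same witness. For small $\varepsilon>0$, this matrix lies in $\cN$ by \eqref{rankone}; a contradiction.

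Denote $\psi(u):=(u;(A^*)^Tu)=(u;A^0u-g)$. We have shown that for each $u\in U$, either $\psi(u)$ or $\psi(-u)=-\psi(u)$ satisfies the sign conditions \eqref{test} of a test in the list. It remains to show that a single test cannot serve two distinct members of~$U$.

Suppose that it does, and consider a block in which the two vectors differ. The possible blocks of $\psi$ are $\pm(1,0;0,2)$, $\pm(0,1;2,0)$ and $\pm(1,-1;0,0)$. By \eqref{test}, the two members of $U$ cannot have opposite signs in any entry. So, up to negation and exchange of the two indices, the sum of the two blocks of $\psi$ is
$$
(1,1;2,2),\quad(1,-1;-2,2)\quad\text{or}\quad(2,-1;0,2).
$$
These vectors have the same signs as $(x;Gx)$ for $x=(1,1)$, $(1,-1)$ and $(2,-1)$, respectively. Conditions \eqref{test} restrict only the signs of individual entries, and they are preserved by addition. Therefore $x$, extended by zeros, is a witness that $A^0$ fails the test; a contradiction.
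\end{proof}

We now return to criteria that, like the one in \cite{Hla}, use determinants only. For a vector $y$, let $y^{(a)}$ be obtained by keeping its first $a$ entries and replacing the others by zeros.

\begin{proposition}\label{propDet}
Let $\Ac$ be nondegenerate, and let $\sigma(I)$ be the sign of $\det(\Ac_{I,I})$, with $\sigma(\emptyset):=1$. Then $\iA$ is strongly nondegenerate if and only if
\begin{align}\label{det}
\sigma(I)\det\big(\Ac_{I,I}-D_{y^{(a)}}\Ad_{I,I}D_{z^{(b)}}\big)>0
\end{align}
for all $\emptyset\neq I\subseteq[n]$, $z\in\{\pm1\}^I$ and $1\leq a\leq b\leq\min\{a+1,|I|\}$, where
$$
y_i:=\sigma(I)\,\sigma(I\setminus\{i\})\,z_i,\quad i\in I.
$$
Including the principal minors of $\Ac$, at most $2(3^n-2^n)$ determinants are needed.
\end{proposition}

\begin{proof}
``If.''
Suppose that $\iA$ is not strongly nondegenerate. The conditions are inherited by principal submatrices, so we may pass to a minimal one that contains a singular matrix. Thus we assume that all proper principal submatrices of $\iA$ are strongly nonsingular.

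Let $(y,z)\in\Sigma_n(\Ac)$. Since $(D_y\Ac D_z)^{-1}$ has a positive diagonal, $y$ is related to $z$ as in the statement with $I=[n]$. Consider the polygonal path that starts at $\Ac$ and visits the matrices in \eqref{det} for $(a,b)=(1,1),(1,2),(2,2),\dots,(n,n)$. On each segment only one row or one column changes, so the determinant is affine there and does not vanish. The path lies in $\iA$, so it consists of nondegenerate matrices. It ends at $\Ac-D_y\Ad D_z$. By Lemma~\ref{lemE}(1), the inverse of $D_y\Ac D_z-\Ad$ is an $E$-matrix. Hence $D_y\Ac D_z-\Ad$ is an $S$-matrix, and $\iA$ passes the test $(\emptyset,[n],y,z)$.

Choose an open convex neighbourhood $\cU$ of $\iA$ in which no proper principal minor vanishes and no matrix fails any of these tests. Lemma~\ref{lemWall} with $A^0:=\Ac$ yields $A^*\in\cU$ with $A^*_{I,I}$ singular, which forces $I=[n]$. Then $A^*$ fails one of the tests; a contradiction.

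``Only if.''
This follows from continuity of the determinant on the convex set $\iA$.

The matrix in \eqref{det} depends only on the first $b$ entries of $z$, and it does not change when $z$ is negated. So a set $I$ of size $k$ requires at most $2+\sum_{b=2}^k2^b=2^{k+1}-2$ determinants, including $\det(\Ac_{I,I})$. Summation over $I$ gives the count.
\end{proof}

This number is optimal up to a factor of four, even for adaptive procedures. Lower bounds of a similar flavour for sets of vertex matrices are due to Kreinovich \cite{Kre}. Below, $\circ$ denotes the entrywise product.

\begin{proposition}\label{propLowDet}
Suppose that a deterministic procedure decides strong nondegeneracy and accesses $\iA$ only by asking for signs of $\det\big((\Ac+T\circ\Ad)_{L,L}\big)$, where it chooses $L\subseteq[n]$ and $T\in[-1,1]^{n\times n}$. Then it asks at least $(3^n-1)/2$ questions in the worst case.
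\end{proposition}

\begin{proof}
For a nonempty $I$ of size $k$ and $z\in\{\pm1\}^I$, define an instance by
$$
\Ac:=\begin{pmatrix}2kI_k-zz^T&-ze^T\\ez^T&I_{n-k}\end{pmatrix},\qquad
\Ad:=\begin{pmatrix}ee^T&0\\0&0\end{pmatrix},
$$
with blocks indexed by $I$ and $\bar I$. We claim that the answer is zero if $L=I$ and $T_{I,I}=-zz^T$, and positive otherwise.

After a similarity by a diagonal sign matrix, we may assume that $z=e$. Each $A\in\iA$ then has $A_{I,I}=2kI_k-R$ with $0\leq R\leq2ee^T$. Put $I':=L\cap I$ and $\ell:=|L\setminus I|$. The Schur complement formula gives $\det(A_{L,L})=\det(M)$ for $M:=A_{I',I'}+\ell ee^T$. We have
$$
x^TMx\geq2k\,x^Tx-2(e^T|x|)^2+\ell(e^Tx)^2\geq0.
$$
If $x^TMx=0$ for some $x\neq0$, then $I'=I$, $R=2ee^T$, $x$ is a multiple of $e$, and $\ell=0$. In this case $Me=0$. In all other cases $M+M^T$ is positive definite, so $\det(M)>0$. This proves the claim.

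On the strongly nondegenerate input $\{I_n\}$, all answers are positive. To tell this input from the instance above, the procedure must ask a question with $L=I$ and $T_{I,I}=-zz^T$. The $(3^n-1)/2$ pairs $(I,zz^T)$ require distinct questions.
\end{proof}

\subsection{Column sufficient matrix}

A matrix $A$ is \emph{column sufficient} if $x_i(Ax)_i\leq0$ for all $i$ implies $x_i(Ax)_i=0$ for all~$i$. The criterion of \cite{Hla} for the strong version has one linear system for each of $3^n-1$ pairs of index sets. For completeness, we note that here the usual sign reversal argument (cf.\ \cite{RR}) already lowers the count to $n2^{n-1}$.

\begin{proposition}
Denote $M_s:=D_s\Ac D_s-\Ad$. Then $\iA$ is strongly column sufficient if and only if the system
$$
M_sx\leq-e_i,\quad x\geq e_i
$$
is infeasible for each $i\in[n]$ and each $s\in\{\pm1\}^n$ with $s_1=1$.
\end{proposition}

\begin{proof}
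``If.''
Suppose that $A\in\iA$ and $v$ satisfy $v_j(Av)_j\leq0$ for all $j$, strictly for $j=i$. Choose $s$ such that $x:=D_sv\geq0$ and $D_sAv\leq0$. Then $M_sx\leq D_sAv\leq0$, $x_i>0$ and $(M_sx)_i<0$. Since $M_s=M_{-s}$, a multiple of $x$ solves one of the systems.

``Only if.''
If $x$ solves one of the systems, then the vector $D_sx$ shows that $\Ac-D_s\Ad D_s\in\iA$ is not column sufficient.
\end{proof}

\section{Examples}

\begin{example}\label{exG}
Let $\Ac=G=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. The matrices
$$
\begin{pmatrix}1&2\\2&1\end{pmatrix},\quad
\begin{pmatrix}1&-2\\2&-1\end{pmatrix},\quad
\begin{pmatrix}-1&2\\-2&1\end{pmatrix},\quad
\begin{pmatrix}-1&2\\2&-1\end{pmatrix}
$$
have the form $D_yGD_z$, each for two pairs $(y,z)$. Their pivot transforms with respect to $\emptyset$, $\{1\}$, $\{2\}$ and $\{1,2\}$, respectively, are positive. By Corollary~\ref{corCount}(1), these eight pairs make up $\Sigma(G)$.

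Take $\Ad=\delta ee^T$. After subtracting $\Ad$, the first three matrices are $S$-matrices for all $\delta<1$, and the last one is an $S$-matrix exactly for $\delta<\frac12$. By Corollary~\ref{corS}, $\iA$ is strongly nondegenerate if and only if $\delta<\frac12$.

A block diagonal matrix whose blocks are $E$-matrices is an $E$-matrix. Hence the matrix $A^0$ from Proposition~\ref{propLowLP} has $|\Sigma(A^0)|=8^{n/2}$, and the bound of Corollary~\ref{corCount}(1) is attained.
\end{example}

\begin{example}
In contrast to the case of $P$-matrices, condition \eqref{det} cannot be restricted to $a=b=|I|$. Let $\Ac=G$ and $\Ad=\left(\begin{smallmatrix}0&4\\4&0\end{smallmatrix}\right)$. The diagonal is constant. For $I=\{1,2\}$ and $a=b=2$, the determinants are $-35$ and $-3$, so they have the sign of $\det(G)=-3$. Nevertheless, $\iA$ contains the singular matrix $ee^T$. This is detected by $(a,b)=(1,2)$ and $z=(1,-1)^T$, which gives the determinant~$5$.
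\end{example}

\section{Conclusion}

Strong principal nondegeneracy can be decided exponentially faster than by applying the orthant test to the principal submatrices one by one. For tests by signs of principal minors, the right order is $3^n$ rather than $5^n$. With linear programs, the number of instances drops to $O^*((1+\sqrt3)^n)$ and the running time to $O^*(2.85^n)$.

Two gaps remain. The optimal base in Proposition~\ref{propMain}(1) lies between $\sqrt6$ and $1+\sqrt3$, and we do not know its value. We also do not know whether the list from that statement can be generated in time $O^*((1+\sqrt3)^n)$. Our lower bounds concern the two stated kinds of tests only, so they do not exclude faster algorithms of another kind.

\end{document}
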